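\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{{\mathcal C}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\ff}{{\mathbb F}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\blde}{{\boldsymbol e}}
\newcommand{\bldg}{{\boldsymbol g}}
\newcommand{\bldv}{{\boldsymbol v}}
\newcommand{\bldx}{{\boldsymbol x}}
\newcommand{\bldy}{{\boldsymbol y}}

\begin{document}

\sloppy

\title{Asymptotically Tight Bounds for\\ Batch Codes with Query Size Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study primitive batch codes that serve $t$ requests by reading at most two symbols per request, with information and coded symbols taken from the same alphabet. We show that their largest rate is $(\log_2 t+O(1))/(2t)$ over every alphabet, with no assumption of linearity. A relative distance $\delta$ replaces $t$ by $t(1-\delta)+1$ inside the logarithm of the upper bound, and this is asymptotically tight over large fields as $t(1-\delta)\to\infty$. For linear codes we obtain sharper bounds. In particular, when $t$ is a power of two, the simplex code has the largest rate among binary linear codes of all lengths.
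\end{abstract}

\section{Introduction}

A batch code~\cite{Ishai} encodes $k$ information symbols into $n$ symbols so that any $t$ requests can be served from disjoint sets of coordinates. A private information retrieval (PIR) code~\cite{FVY} has to do so only for $t$ identical requests. Zhang and Skachek~\cite{ZS} limited the size of each recovery set to $r$, and studied the effect of this limit on the rate $R$ and on the relative distance $\delta$. For long linear codes with $r=2$, their bound reads
\begin{equation}
\delta\le 1-\frac{2t}{t+1}\,R \; .
\label{eq:ZS}
\end{equation}
It permits a rate above $1/2$ for every $t$, whereas the simplex codes of Wang, Kiah and Cassuto~\cite{WKC} have rate about $(\log_2 t)/(2t)$. The survey~\cite{Survey} asks for tighter bounds when $r$ is bounded, and whether non-linear or non-systematic codes can do better. Related bounds for functional batch codes appear in~\cite{OHRS}.

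More is known when every \emph{coded} symbol must have $t-1$ disjoint repair pairs. Tamo and Barg~\cite{TB} bound the rate of such codes by $O(t^{-1/2})$. Kadhe and Calderbank~\cite{KC} obtain about $(\log_2 t)/t$ for binary linear codes under an exact covering assumption, and they show that the simplex code is optimal when $n=2t-1$.

When $t$ is proportional to $n$, one arrives at two-query locally decodable codes~\cite{KT}. These have exponential length if they are linear~\cite{GKST,DS}, or if the alphabet is small~\cite{KdW}. This fails for codes that recover single bits from two large symbols~\cite{DG}. Over large alphabets, an exponential bound is known for zero-error codes that recover every coded symbol~\cite{BGT}. These results bound $tk/n$ in terms of $\log n$, so they do not limit the rate when $t$ is fixed and $n\to\infty$.

In this work, we solve the problem of~\cite{ZS} asymptotically for $r=2$. In Section~\ref{sec:upper}, we prove that every such code, linear or not, over any alphabet, satisfies
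\[
\frac{k}{n}\le\frac{\log_2\left\lceil t(n-d+1)/n\right\rceil+12}{2t} \; ,
\]
where $d$ is the minimum distance. In Section~\ref{sec:tight}, we deduce that the optimal rate is $(\log_2t+O(1))/(2t)$ over each alphabet. We also show that the dependence on $d$ is asymptotically correct over large fields. In Section~\ref{sec:linear}, we give bounds for linear codes which are attained when $t$ is a power of two: by batch codes over the binary field, and by PIR codes in odd characteristic. We do not treat $r\ge3$, where the problem includes that of the optimal length of linear three-query locally decodable codes.

\section{Notation}

We write $[n]\triangleq\{1,\dots,n\}$, and $\log$ stands for $\log_2$. The restriction of a word $\bldy$ to a set of coordinates $S$ is $\bldy_S$. A code over a finite alphabet $\Sigma$, $|\Sigma|\ge2$, is a map $\C:\Sigma^k\to\Sigma^n$, and we write $\bldy=\C(\bldx)$. A set $S\subseteq[n]$ is a \emph{recovery set} for $x_i$ if $x_i$ is a function of $\bldy_S$.

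\begin{definition}[\cite{ZS,Survey}]
The code $\C$ is a $(k,n,r,t)$ \emph{batch code} if for all $i_1,\dots,i_t\in[k]$, not necessarily distinct, the symbols $x_{i_1},\dots,x_{i_t}$ have pairwise disjoint recovery sets of size at most $r$. It is a $(k,n,r,t)$ \emph{PIR code} if this holds whenever $i_1=\dots=i_t$.
\end{definition}

Every batch code is a PIR code, so we state the upper bounds for PIR codes. Recovery sets are nonempty, hence $n\ge t$. If $d$ is the minimum distance of $\C$, then any $n-d+1$ coordinates of $\bldy$ determine $\bldx$.

The code is \emph{linear} if $\Sigma$ is a field $\ff$ and $y_a=\langle\bldx,\bldg_a\rangle$ for some columns $\bldg_1,\dots,\bldg_n\in\ff^k$. Then $S$ is a recovery set for $x_i$ if and only if the columns indexed by $S$ span the unit vector $\blde_i$~\cite{LS}.

We use two standard operations on batch codes. The direct sum of a $(k_1,n_1,r,t)$ code and a $(k_2,n_2,r,t)$ code is a $(k_1+k_2,n_1+n_2,r,t)$ code. Encoding the same word by a $(k,n_1,r,t_1)$ code and by a $(k,n_2,r,t_2)$ code gives a $(k,n_1+n_2,r,t_1+t_2)$ code. We also use the following result.

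\begin{lemma}[\cite{WKC}]
\label{lem:simplex}
The binary simplex code, with symbols $y_I=\sum_{i\in I}x_i$ for all nonempty $I\subseteq[m]$, is an $(m,2^m-1,2,2^{m-1})$ batch code.
\end{lemma}

In this code, a minimal recovery set of size at most two reads either $y_{\{i\}}$, or $y_I$ and $y_{I\cup\{i\}}$. These sets recover $x_i$ over any abelian group. Therefore, Lemma~\ref{lem:simplex} gives a batch code with the same parameters over every alphabet.

\section{Upper Bound on the Parameters of\\ Arbitrary Codes}
\label{sec:upper}

In this section, $\C$ is a $(k,n,2,t)$ PIR code over $\Sigma$ with minimum distance $d$. For each $i\in[k]$, fix a family $\cS_i$ of $t$ disjoint recovery sets for $x_i$, each of size at most two.

We reveal the information symbols one at a time, and keep track of clusters of coordinates whose joint entropy is at most one symbol. Most recovery pairs merge two clusters. There can be few large clusters, and so we can afford to reveal them completely. Charging information to a small revealed set is an idea of~\cite{KT}, and growing such a set by repeated doubling is used in~\cite{BGT}. The difficulty here is that, in a non-linear code, one symbol can determine another only in part. The weight function in Lemma~\ref{lem:merging} handles this without loss in the leading term.

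Let $\bldx$ be uniform on $\Sigma^k$, and measure entropy to the base $|\Sigma|$. For $0\le i\le k$, let $H_i$ denote entropy conditioned on $x_1,\dots,x_i$. For $a,c\in[n]$, put
\begin{align*}
\eta_i(a)&\triangleq 1-H_i(y_a) \; ,\\
D_i(a,c)&\triangleq\max\{H_i(y_a\mid y_c),\,H_i(y_c\mid y_a)\} \; .
\end{align*}
Then $\eta_i(a)\in[0,1]$ is non-decreasing in $i$. The function $D_i$ is non-increasing in $i$, and it satisfies the triangle inequality.

\begin{lemma}
\label{lem:entropy}
Let $\{a,b\}$ be a recovery set for $x_i$. If $a\in A\subseteq[n]$ and $b\in B\subseteq[n]$, then
\begin{equation}
H_i(\bldy_{A\cup B})\le H_{i-1}(\bldy_A)+H_{i-1}(\bldy_B)-1 \; .
\label{eq:union}
\end{equation}
Moreover,
\begin{equation}
\eta_i(b)\ge\eta_{i-1}(a)+\eta_{i-1}(b)+H_i(y_a\mid y_b) \; .
\label{eq:eta}
\end{equation}
\end{lemma}

\begin{proof}
The symbol $x_i$ is a function of $\bldy_{A\cup B}$, and $H_{i-1}(x_i)=1$. Hence $H_{i-1}(\bldy_{A\cup B})=1+H_i(\bldy_{A\cup B})$, and~(\ref{eq:union}) follows by subadditivity. For~(\ref{eq:eta}), take $A=\{a\}$ and $B=\{b\}$, and write $H_i(y_a,y_b)=H_i(y_b)+H_i(y_a\mid y_b)$.
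\end{proof}

Set
\[
\rho\triangleq\frac1{10} \; ,\qquad T\triangleq 2\left\lceil\frac{t(n-d+1)}{n}\right\rceil\ge 2 \; ,
\]
and run the algorithm in Figure~\ref{algo}. Let $B_a^i$ and $Q^i$ be the values of $B_a$ and $Q$ after round $i$, where $i=0$ refers to the initial values. The sets in $\cS_i$ are disjoint, so each $B_a$ is updated at most once in a round. We call a set in $\cS_i$ \emph{merging} if it passes the test in line 3.

\begin{figure}[t]
\centering\footnotesize
\begin{tabular}{l}
\hline\hline\\[-1ex]
{\bf Input:} a $(k,n,2,t)$ PIR code $\C$ and the families $\cS_1,\dots,\cS_k$\\
\phantom{0}1: $Q=\emptyset$, and $B_a=\{a\}$ for all $a\in[n]$\\
\phantom{0}2: for $i=1,\dots,k$ do\\
\phantom{0}3: \quad for each two-element set $\{a,b\}\in\cS_i$ such that\\
\phantom{00:} \quad $|B_a|\le T$, $|B_b|\le T$ and $D_{i-1}(a,b)\ge2\rho$ do\\
\phantom{0}4: \qquad $U=B_a\cup B_b$\\
\phantom{0}5: \qquad $B_a=\{c\in U: D_i(a,c)<\rho\}$\\
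\phantom{0}6: \qquad $B_b=\{c\in U: D_i(b,c)<\rho\}$\\
\phantom{0}7: \quad end for\\
\phantom{0}8: \quad while $|Q|\le n-d$, and some $a\in[n]$ satisfies\\
\phantom{00:} \quad $|B_a|>T$ and $B_a\cap Q=\emptyset$, do\\
\phantom{0}9: \qquad $Q=Q\cup B_a$\\
10: \quad end while\\
11: end for\\[1ex]
\hline\hline
\end{tabular}
\caption{Algorithm for merging clusters of coordinates}
\label{algo}
\end{figure}

\begin{lemma}
\label{lem:invariants}
The sets $B_a^i$ are non-decreasing in $i$. For all $a\in[n]$ and $0\le i\le k$:
\begin{enumerate}
\item $a\in B_a^i$, $|B_a^i|\le2T$, and $D_i(a,c)<\rho$ for all $c\in B_a^i$;
\item $H_i(\bldy_{B_a^i})\le1$;
\item if $|B_a^i|>T$, then $H_i(y_a\mid\bldy_{Q^i})<\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three parts hold for $i=0$, and we proceed by induction. Since $D_i\le D_{i-1}$, lines 5 and 6 keep all the old elements of $B_a$ and $B_b$. Since also $|U|\le 2T$, part~1 follows. For a merging set, (\ref{eq:union}) gives $H_i(\bldy_U)\le1+1-1=1$. For a set $B_a$ that is not updated, further conditioning cannot increase the entropy. This proves part~2.

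Suppose that $|B_a^i|>T$. When the loop in line 8 ends, there are two possibilities. Either $|Q^i|>n-d$, and then $\bldy_{Q^i}$ determines $y_a$. Or there is $c\in B_a^i\cap Q^i$, and then $H_i(y_a\mid\bldy_{Q^i})\le D_i(a,c)<\rho$.
\end{proof}

\begin{lemma}
\label{lem:merging}
The total number of merging sets is at most $\frac n2\log(42T)$.
\end{lemma}

\begin{proof}
Define
\begin{align*}
\sigma_i(a)&\triangleq\sum_{c\in B_a^i}\bigl(\rho-D_i(a,c)\bigr) \; ,\\
\mu_i(a)&\triangleq\sigma_i(a)+4T\eta_i(a) \; .
\end{align*}
By Lemma~\ref{lem:invariants}, the weight $\mu_i(a)$ is non-decreasing in $i$, and
\begin{equation}
\rho\le\mu_i(a)\le2T\rho+4T=42T\rho \; .
\label{eq:range}
\end{equation}
We claim that every merging set $\{a,b\}\in\cS_i$ satisfies
\begin{equation}
\mu_i(a)\,\mu_i(b)\ge4\,\mu_{i-1}(a)\,\mu_{i-1}(b) \; .
\label{eq:product}
\end{equation}

Let $\lambda=D_i(a,b)$. By symmetry, we may assume that $\lambda=H_i(y_a\mid y_b)$. The sets $B_a^{i-1}$ and $B_b^{i-1}$ are disjoint, since a common element would give $D_{i-1}(a,b)<2\rho$. Line 5 discards only those $c\in U$ for which $\rho-D_i(a,c)\le0$. Also, $D_i(a,c)\le\lambda+D_{i-1}(b,c)$ for each of the at most $T$ elements $c\in B_b^{i-1}$. Therefore,
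\begin{align*}
\sigma_i(a)&\ge\sum_{c\in U}\bigl(\rho-D_i(a,c)\bigr)\\
&\ge\sigma_{i-1}(a)+\sigma_{i-1}(b)-T\lambda \; ,
\end{align*}
and the last expression bounds $\sigma_i(b)$ in the same way.

Put $u=\mu_{i-1}(a)$, $v=\mu_{i-1}(b)$ and $z=T\lambda$. We apply~(\ref{eq:eta}) once as stated, and once with $a$ and $b$ exchanged. This gives
\[
\mu_i(b)\ge u+v+3z \; ,\qquad \mu_i(a)\ge u+v-z \; .
\]
If $z\ge v$, then $\mu_i(b)\ge4v$ and $\mu_i(a)\ge u$, so~(\ref{eq:product}) holds. Otherwise, note that $(u+v+3z)(u+v-z)$ is concave in $z$. It equals $(u+v)^2\ge4uv$ at $z=0$, and $u(u+4v)\ge4uv$ at $z=v$. Thus~(\ref{eq:product}) holds for $0\le z\le v$ as well.

It follows that each merging set multiplies $\prod_{a\in[n]}\mu_i(a)$ by at least four. By~(\ref{eq:range}), this product grows by a factor of at most $(42T)^n$ in total.
\end{proof}

\begin{lemma}
\label{lem:other}
The total number of sets in $\cS_1,\dots,\cS_k$ that are not merging is at most $5n/2$.
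\end{lemma}

\begin{proof}
Suppose that line 9 is executed $s_i$ times in round $i$, and let $s=\sum_is_i$. Each execution adds more than $T$ elements to $Q$, and $|Q|\le n-d$ before the last one. Hence $s-1\le(n-d)/T<n/(2t)$. Since $n\ge t$, we get
\begin{equation}
s\le\lceil n/(2t)\rceil\le n/t \; .
\label{eq:s}
\end{equation}

Let $G_i=(x_1,\dots,x_i,\bldy_{Q^i})$ be the data revealed by the end of round $i$, and put $\epsilon_i=1-H(x_i\mid G_{i-1})\ge0$. Part~2 of Lemma~\ref{lem:invariants} gives $H(G_i\mid G_{i-1})\le1-\epsilon_i+s_i$. The left-hand sides add up to $H(G_k)=k$, and so
\begin{equation}
\sum_{i=1}^k\epsilon_i\le s \; .
\label{eq:eps}
\end{equation}

Let $S\in\cS_i$ be a set that is not merging. We show that some $a\in S$ satisfies $H(x_i\mid G_{i-1},y_a)\le2\rho$.
\begin{itemize}
\item If $S=\{a\}$, this entropy is zero.
\item If $S=\{a,b\}$ and $D_{i-1}(a,b)<2\rho$, it is at most $H_{i-1}(y_b\mid y_a)<2\rho$.
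\item If $S=\{a,b\}$ and, say, $|B_b^{i-1}|>T$, it is at most $H(y_b\mid G_{i-1})<\rho$, by part~3 of Lemma~\ref{lem:invariants}.
\end{itemize}
For this coordinate $a$, we have
\begin{align*}
1-2\rho&\le\epsilon_i+I(x_i;y_a\mid G_{i-1})\\
&\le\epsilon_i+H(y_a\mid G_{i-1})-H(y_a\mid G_i) \; .
\end{align*}
Add these inequalities over all sets that are not merging, and denote their number by $M$. Each index $i$ occurs at most $t$ times, and each pair $(i,a)$ at most once. For a fixed $a$, the differences $H(y_a\mid G_{i-1})-H(y_a\mid G_i)$ are nonnegative and add up to at most one. By~(\ref{eq:s}) and~(\ref{eq:eps}), we obtain $\frac45M\le ts+n\le2n$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Let $\C$ be a $(k,n,2,t)$ batch or PIR code with minimum distance $d$, over any alphabet and not necessarily linear. Then,
\begin{equation}
\frac kn\le\frac1{2t}\left(\log\left\lceil\frac{t(n-d+1)}{n}\right\rceil+12\right) \; .
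\label{eq:main}
\end{equation}
In particular, $k/n\le(\log t+12)/(2t)$.
\end{theorem}

\begin{proof}
The families $\cS_i$ contain $kt$ sets altogether. By Lemmas~\ref{lem:merging} and~\ref{lem:other}, $2kt/n\le\log(42T)+5$. Substitute the value of $T$, and use $\log84<7$.
\end{proof}

\begin{example}
Let $t\ge\theta n$ for some $\theta>0$, as in a locally decodable code. Then $n\ge2^{2\theta k-12}$, whatever the size of the alphabet. This does not contradict~\cite{DG}, because here an information symbol is as large as a coded symbol.
\end{example}

\section{Tightness of the Bound}
\label{sec:tight}

We first ignore the distance. Let $R_\Sigma(t)$ be the supremum of $k/n$ over all $(k,n,2,t)$ batch codes over $\Sigma$.

\begin{theorem}
\label{thm:rate}
For every alphabet $\Sigma$ and every $t\ge1$,
\[
\frac{\log t-3}{2t}\le R_\Sigma(t)\le\frac{\log t+12}{2t} \; .
\]
\end{theorem}

\begin{proof}
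The upper bound is Theorem~\ref{thm:main}. For the lower bound, we may assume that $L=\lfloor\log t\rfloor\ge3$. Write $t=\sum_{j\in J}2^j$ in binary, and let $k$ be divisible by $j+1$ for all $j\in J$. For each $j\in J$, encode $\bldx$ by a direct sum of simplex codes of dimension $j+1$. By Lemma~\ref{lem:simplex}, these encodings together form a $(k,n,2,t)$ batch code with $n/k\le\sum_{j\in J}2^{j+1}/(j+1)$. Hence,
\[
(L-2)\frac nk-2t\le\sum_{j\in J}2^{j+1}\,\frac{L-j-3}{j+1} \; .
\]
Put $h=L-j$. The term with $h=0$ is present, the terms with $1\le h\le3$ are not positive, and $L+1\le(h+1)(j+1)$ always holds. So the right-hand side is at most
\[
\frac{2^{L+1}}{L+1}\Bigl(-3+\sum_{h\ge4}\frac{(h-3)(h+1)}{2^h}\Bigr) \; .
\]
The series equals $7/4$. Therefore $k/n\ge(L-2)/(2t)$.
\end{proof}

The codes in this proof are systematic, and they are linear when $\Sigma$ is a field. Thus, for query size two, non-linear encoding, non-systematic encoding, larger alphabets and the passage from batch codes to PIR codes together raise the optimal rate by a factor of at most $1+O(1/\log t)$.

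\begin{example}
Batch codes with $t=k$ are known as switch codes. When $k$ is a power of two, direct sums of simplex codes give switch codes with query size two and length $(2+o(1))k^2/\log k$~\cite{WKC}. By Theorem~\ref{thm:main}, every switch code with query size two has length at least $2k^2/(\log k+12)$.
\end{example}

Next, we construct codes with a large distance. We add generic offsets to small simplex codes, in the spirit of the generic constructions of codes with locality~\cite{GHSY}.

\begin{lemma}
\label{lem:construction}
Let $m$ divide $k$, and put $s=\lfloor t/2^{m-1}\rfloor+m$. Over every sufficiently large finite field, there is a linear $(k,n,2,t)$ batch code with $n=ks2^m/m$ and $d>n-k2^m$.
\end{lemma}

\begin{proof}
Split $[k]$ into groups of size $m$. To each group $P$ attach $s$ \emph{cubes}. A cube has its own linear form $z(\bldx)$, and consists of the $2^m$ symbols $z(\bldx)+\sum_{i\in I}x_i$, $I\subseteq P$. It can serve $2^{m-1}$ requests for any single $x_i$ with $i\in P$. If $x_i$ is requested $t_i$ times, then the group $P$ needs $\sum_{i\in P}\lceil t_i/2^{m-1}\rceil\le s$ cubes. Hence the code is a batch code for every choice of the forms.

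Regard the coefficients of all the forms $z$ as indeterminates. For any $k$ coordinates from $k$ different cubes, the determinant of the corresponding columns is a nonzero polynomial. Over a large enough field, there is a choice of coefficients for which none of these finitely many polynomials vanishes. A nonzero codeword then has zeros in at most $k-1$ cubes, so $d\ge n-(k-1)2^m$.
\end{proof}

We turn to the regime of~(\ref{eq:ZS}), where $t$ is fixed and $n\to\infty$. For $0\le\delta<1$, let $R(t,\delta)$ be the supremum of all $R$ for which there are arbitrarily long $(k,n,2,t)$ batch codes with $k/n\ge R$ and $d/n\ge\delta$. The alphabet may depend on $n$.

\begin{corollary}
\label{cor:tradeoff}
Suppose that $\tau\triangleq t(1-\delta)\ge32$. Then,
\[
\frac{\log\tau-2\log\log\tau-1}{2t}\le R(t,\delta)\le\frac{\log(\tau+1)+12}{2t} \; .
\]
In particular, $R(t,\delta)=(1+o(1))(\log\tau)/(2t)$ as $\tau\to\infty$.
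\end{corollary}

\begin{proof}
For large $n$, the ceiling in~(\ref{eq:main}) is at most $\lceil\tau+t/n\rceil\le\tau+1$. This gives the upper bound.

Apply Lemma~\ref{lem:construction} with $m=\lceil\log\tau-2\log\log\tau\rceil$. Then $1\le m\le\log\tau$, and so $m^22^{m-1}\le\tau\le t$. Since $s\ge t/2^{m-1}$, we have $d/n>1-m/s\ge1-\tau/t=\delta$. Finally,
\[
\frac kn\ge\frac{m}{2t+m2^m}\ge\frac{m}{2t(1+1/m)}\ge\frac{m-1}{2t} \; . \qedhere
\]
\end{proof}

Theorem~\ref{thm:main} can also be written, for long codes, as
\[
\delta\le1-\frac{2^{2tR-12}-1}{t} \; .
\]
So the loss in distance is exponential in $tR$, and not linear in $R$ as in~(\ref{eq:ZS}). For linear codes and small values of $tR$, bound~(\ref{eq:ZS}) remains the stronger one.

\section{Further Improvement for Linear Codes}
\label{sec:linear}

For linear codes, we can replace the constant $12$ in the bound on the rate by the best possible one. The tool is an inequality on projections of sets of words. For distinct binary words, with the same power of two as the number of pairs in each direction, Lemma~\ref{lem:pairs} below is a theorem of Frankl on traces of set families~\cite{Frankl}. We need arbitrary fields and repeated words, and so we give a direct proof. Estimates of the type of Lemma~\ref{lem:projection} go back to~\cite{BR}.

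For $u\ge0$, define
\[
\varphi(u)\triangleq\int_0^1u^{\log(1+\gamma)}\,d\gamma \; .
\]
This function is increasing and concave, and $\varphi(0)=0$. Hence it is subadditive, and $\varphi(u)/u$ is non-increasing. Since $u^{\log(1+\gamma)}=(1+\gamma)^{\log u}$, we have
\[
\varphi(u)=\frac{2u-1}{\log u+1}\qquad\text{for }u\ge1 \; .
\]

For $Z\subseteq\ff^k$ and $A\subseteq[k]$, let $N(Z,A)$ be the number of distinct restrictions of the words of $Z$ to $A$. Let $Z_{i,j}$ be the set of words on the positions $[k]\setminus\{i\}$ that have at least $j$ extensions in $Z$. Then $Z_{i,1}\supseteq Z_{i,2}\supseteq\cdots$ and $\sum_{j\ge1}|Z_{i,j}|=|Z|$. If $i\notin A$, then $N(Z,A)=N(Z_{i,1},A)$, and
\begin{equation}
N(Z,A\cup\{i\})\ge N(Z,A)+\sum_{j\ge2}N(Z_{i,j},A) \; .
\label{eq:extension}
\end{equation}
Indeed, the restriction to $A$ of a word in $Z_{i,j}$ extends to at least $j$ of the restrictions counted on the left.

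\begin{lemma}
\label{lem:projection}
Let $0<\gamma\le1$ and $\kappa=\log(1+\gamma)$. Let $A$ contain each position independently with probability $\gamma$. Then $\EE\,N(Z,A)\ge|Z|^\kappa$ for every $Z\subseteq\ff^k$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Put $n_j=|Z_{k,j}|$. By~(\ref{eq:extension}) and the induction hypothesis,
\[
\EE\,N(Z,A)\ge n_1^\kappa+\gamma\sum_{j\ge2}n_j^\kappa \; .
\]
For $u\ge v\ge0$, concavity gives $(u+v)^\kappa-u^\kappa\le(2v)^\kappa-v^\kappa=\gamma v^\kappa$. Apply this with $u=n_1+\dots+n_{j-1}$ and $v=n_j$, and add over $j\ge2$.
\end{proof}

\begin{lemma}
\label{lem:pairs}
Consider a list of $s\ge1$ words in $\ff^k$, whose most frequent word occurs $w$ times. Suppose that, for each $i\in[k]$, there are $f_i$ disjoint pairs of entries of the list that differ in position $i$ and nowhere else. Then,
\[
s-w\ge\sum_{i=1}^k\varphi(f_i) \; .
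\]
\end{lemma}

\begin{proof}
First let $Z$ be a nonempty set, and put $\Delta_i(Z)=\sum_{j\ge2}|Z_{i,j}|$. Give the positions independent uniform labels $\gamma_1,\dots,\gamma_k\in[0,1]$, and let $A_i=\{l:\gamma_l<\gamma_i\}$. With probability one,
\[
|Z|-1=\sum_{i=1}^k\bigl(N(Z,A_i\cup\{i\})-N(Z,A_i)\bigr) \; .
\]
Given $\gamma_i$, the set $A_i$ contains each other position independently with probability $\gamma_i$. By~(\ref{eq:extension}) and Lemma~\ref{lem:projection}, the $i$-th term has expectation at least $\sum_{j\ge2}\varphi(|Z_{i,j}|)$. By subadditivity,
\begin{equation}
|Z|-1\ge\sum_{i=1}^k\varphi(\Delta_i(Z)) \; .
\label{eq:set}
\end{equation}

For $\ell\in[w]$, let $Z^{(\ell)}$ be the set of words that occur at least $\ell$ times in the list. Fix $i$, and consider a class of words that agree outside position $i$. Let their multiplicities be $w_1\ge w_2\ge\cdots$. Every pair inside this class contains a word other than the first one, so the class holds at most $w_2+w_3+\cdots$ of the $f_i$ pairs. This is exactly the contribution of the class to $\sum_\ell\Delta_i(Z^{(\ell)})$. Hence $f_i\le\sum_\ell\Delta_i(Z^{(\ell)})$. It remains to add~(\ref{eq:set}) over the sets $Z^{(\ell)}$, and to use subadditivity again.
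\end{proof}

\begin{theorem}
\label{thm:linear}
Let $\C$ be a linear $(k,n,2,t)$ batch or PIR code over $\ff$. Then,
\begin{equation}
\frac kn\le\frac{\log t+2}{2t} \; .
\label{eq:linear}
\end{equation}
If $\ff$ is the binary field, then
\begin{equation}
\frac kn\le\frac{\log t+1}{2t-1} \; .
\label{eq:binary}
\end{equation}
\end{theorem}

\begin{proof}
We may assume that no column is zero, and that the $t$ chosen recovery sets of each symbol are minimal.

Over the binary field, a recovery set for $x_i$ consists either of the column $\blde_i$, or of two columns that differ only in position $i$. Append $n$ zero words to the list of columns, and pair each chosen singleton of $x_i$ with a different zero word. Lemma~\ref{lem:pairs}, with $s=2n$, $w=n$ and $f_i=t$, gives $n\ge k\varphi(t)$. This is~(\ref{eq:binary}).

Over a general field, we follow~\cite{DS} and scale each column so that its first nonzero entry is $1$. Let $K_l$ be the set of coordinates for which this entry is in position $l$. Consider a recovery set for $x_i$ that does not meet $K_i$. It is a pair, with $\blde_i=\alpha\bldg_a+\beta\bldg_b$ and $\alpha\beta\ne0$. The first position $l$ in which $\bldg_a$ or $\bldg_b$ is nonzero satisfies $l<i$. The entries in this position must cancel, so $a,b\in K_l$ and $\beta=-\alpha$. Thus $\bldg_a$ and $\bldg_b$ differ in position $i$ only.

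Assign each recovery set for $x_i$ to $K_i$ if it meets $K_i$, and otherwise to the set $K_l$ that contains it. There are $kt$ recovery sets. So it suffices to show that a set $K_l$ of size $s\ge1$ receives at most $s(\log t+2)/2$ of them.

The set $K_l$ receives at most $\min\{s,t\}$ recovery sets for $x_l$. For $i\ne l$, it receives $f_i\le u$ pairs, where $u=\min\{t,s/2\}$. Let $f=\sum_{i\ne l}f_i$. If $s=1$, then $f=0$. Otherwise, Lemma~\ref{lem:pairs} gives $s-1\ge f\varphi(u)/u$. In particular, $f\le\frac s2\log s$ whenever $s\le2t$. There are three cases.

\smallskip\noindent{\bf Case 1: $s\le t$.} The number of sets received is at most $s+\frac s2\log s\le\frac s2(\log t+2)$.

\smallskip\noindent{\bf Case 2: $t<s\le2t$.} Write $s=2^\xi t$ with $0<\xi\le1$. By convexity, $2^{1-\xi}\le2-\xi$. The number of sets received is at most
\[
t+\frac s2\log s=\frac s2\bigl(2^{1-\xi}+\xi+\log t\bigr)\le\frac s2(\log t+2) \; .
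\]

\noindent{\bf Case 3: $s>2t$.} The number of sets received is at most
\[
t+(s-1)\,\frac{t(\log t+1)}{2t-1} \; .
\]
This is an affine function of $s$, and it equals $\frac s2(\log t+2)$ at $s=2t$. Its slope is at most $(\log t+2)/2$, because $\log t+2\le2t$.
\end{proof}

\begin{example}
\label{ex:simplex}
Let $t=2^{m-1}$. The simplex code has rate $m/(2^m-1)$, and so it attains~(\ref{eq:binary}). Hence, whenever $m$ divides $k$, the shortest binary linear $(k,n,2,t)$ batch code has length exactly $k(2^m-1)/m$.

A linear code with locality two and availability $t-1$ is a PIR code with query size two when encoded systematically. So the simplex code also has the largest rate among binary linear codes with locality two and availability $2^{m-1}-1$. This removes the restriction on the length in~\cite{KC}.
\end{example}

\begin{example}
\label{ex:odd}
Let $\ff$ have odd characteristic, and let $t=2^{m-2}$ with $m\ge2$. Take as columns the $2t$ vectors $(1,\bldv)$, $\bldv\in\{1,-1\}^{m-1}$. For $i\ge2$, the symbol $x_i$ is recovered from any two columns that differ only in position $i$. The symbol $x_1$ is recovered from $(1,\bldv)$ and $(1,-\bldv)$. This is an $(m,2t,2,t)$ PIR code, and it attains~(\ref{eq:linear}). In general it is not a batch code: for $t=2$, it cannot serve the request $(x_1,x_2)$.
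\end{example}

\section{Numerical Results}

Table~\ref{table} compares the bounds on the rate of long codes with query size two. The second column is~(\ref{eq:ZS}) at $\delta=0$. A dash marks a value above one. By Examples~\ref{ex:simplex} and~\ref{ex:odd}, the fourth column is the exact optimum for linear PIR codes in odd characteristic, and the fifth is the exact optimum for binary linear batch and PIR codes. For linear batch codes over other fields, the optimum lies between these two columns, and we have not determined it exactly. We also do not know whether~(\ref{eq:linear}) holds for non-linear codes.

\begin{table}[t]
\centering
\def\arraystretch{1.25}
\begin{tabular}{r|cccc}
\hline\hline
 & linear & arbitrary & linear & binary linear\\
$t$ & \cite{ZS} & Theorem~\ref{thm:main} & (\ref{eq:linear}) & (\ref{eq:binary})\\ \hline
2 & 0.7500 & -- & 0.7500 & 0.6667\\
4 & 0.6250 & -- & 0.5000 & 0.4286\\
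8 & 0.5625 & 0.9375 & 0.3125 & 0.2667\\
16 & 0.5313 & 0.5000 & 0.1875 & 0.1613\\
32 & 0.5156 & 0.2656 & 0.1094 & 0.0952\\
64 & 0.5078 & 0.1406 & 0.0625 & 0.0551\\
256 & 0.5020 & 0.0391 & 0.0195 & 0.0176\\
\hline\hline
\end{tabular}
\caption{Upper bounds on the rate for query size two.}
\label{table}
\end{table}

\end{document}
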